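# On the Least Regret of $\mathcal H_\infty$ Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karapetyan, Iannelli and Lygeros bounded the dynamic regret of the standard $\mathcal H_\infty$ state feedback by $k_1\delta+k_2\delta^2$, where $\delta$ is the disturbance-reality gap. We ask how far this bound can be lowered by any deterministic causal controller, linear or not, that attains the infinite-horizon minimax cost over disturbances of at most unit energy. Let $r^2$ be the optimal regret, $\gamma_0$ the optimal attenuation level and $\bar\gamma$ the level used at the given initial state. When $\bar\gamma>\gamma_0$, the answer is governed by $\kappa=r^2/(\bar\gamma^2-\gamma_0^2)$. If $\kappa\le1$, a minimax controller attains regret $r^2\delta^2$, and no controller has a smaller constant. As $\kappa\to\infty$, a nonlinear minimax controller attains $\min\{\bar\gamma^2\delta^2,(\tfrac12+o(1))r^2\ln\kappa\}$. We construct five-state plants on which every minimax controller reaches this bound at every $\delta$, up to a factor $1-o(1)$. From the zero initial state, two-state plants force every minimax controller to have regret close to the entire minimax cost, although the regret of LQR is a vanishing fraction of it.

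## I. INTRODUCTION

An $\mathcal H_\infty$ controller minimizes the largest cost that a disturbance of bounded energy can cause [2]. Its conservatism can be measured by dynamic regret, the excess of its cost over that of a controller which knows the disturbance in advance. For initial states in a saddle-point set $X_s$, Karapetyan, Iannelli and Lygeros [1] proved that the standard Riccati feedback has regret at most $k_1\|\Delta w\|+k_2\|\Delta w\|^2$. Here $\Delta w$, their *disturbance-reality gap*, is the difference between the realized and the worst-case disturbance. They obtained a smaller bound for the certainty equivalent (CE) controller and left open the case without a saddle point.

The Riccati feedback is only one of many controllers with the minimax cost. It is therefore unclear whether its regret is due to the minimax requirement or to this particular solution.

The minimax problem with a nonzero initial state was studied in [3], and more recently in [4], where the optimal value and nonlinear policies are computed. The optimal regret, with no requirement on the cost, was found in [6], whose simulations show that the regret-optimal controller is often nearly $\mathcal H_\infty$ optimal. The Pareto front in [7] concerns a single inequality that combines disturbance energy and offline cost. Keeping a minimax guarantee while reducing regret has been studied for games with bandit feedback [8]. We know of no earlier bounds on the least regret compatible with exact $\mathcal H_\infty$ optimality.

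We prove upper bounds for all plants and match them, in the stated limits, on explicit plants. Let $\theta=\max\{0,(\kappa-1)/(\kappa+1)\}$. The horizon is infinite unless indicated otherwise.

- For $x_0\in X_s$, a minimax controller has regret at most $(\theta\gamma_0+(1-\theta)r)^2\|\Delta w\|^2$. For each $\kappa>1$, this constant is attained on two-state plants in the limit $r/\gamma_0\to0$. Thus $\kappa=1$ is the exact threshold for guaranteeing the optimal constant $r^2$.
- For $x_0\in X_s$, a nonlinear minimax controller has regret at most $\min\{\bar\gamma^2\|\Delta w\|^2,(\tfrac12+o(1))r^2\ln\kappa\}$. As $\kappa\to\infty$, this function of the gap is optimal over the class of plants, including the constant $\tfrac12$.
- Outside $X_s$, the bound $\gamma_0^2\|\Delta w\|^2$ holds when the gap is measured from a limiting signal. At $x_0=0$ its constant cannot be lowered over the class of plants. Over a horizon $T$, minimax optimality at $x_0=0$ multiplies the optimal regret by $(1+o(1))T$ on the worst plants.

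Our controllers mix two policies. Constant mixtures appear in [9]. Increasing the weight of one expert geometrically, in order to lose almost nothing to another, is an idea from online learning [10], [11].

*Notation*: Signals are indexed by $t\ge0$, and $\|\cdot\|$ is the $\ell_2$ norm or the induced norm. The projection $\Pi_\tau$ keeps the entries at times $t\le\tau$. A map is strictly causal if its output at time $t$ depends only on its input before time $t$. We write $a_+=\max\{a,0\}$ and $\varphi=(1+\sqrt5)/2$.

## II. PRELIMINARIES

The model is that of [1]:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J=\sum_{t\ge0}x_t^\top Qx_t+u_t^\top Ru_t, \tag{1}$$
with $Q\succeq0$, $R\succ0$, $(A,B)$ stabilizable and $(A,Q)$ detectable. The initial state is known, and $\|w\|\le1$.

### A. The $\mathcal H_\infty$ Problem

A *policy* $\mu$ chooses $u_t$ as an arbitrary function of $x_0,\dots,x_t$, or equivalently of $w_0,\dots,w_{t-1}$. An *$\mathcal H_\infty$ controller* is any policy that minimizes $\sup_{\|w\|\le1}J(\mu,w)$. Taking the supremum over $\|w\|=1$, as in [1], gives the same value, since unspent energy can be placed arbitrarily late.

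### B. Regret Definition

The offline cost is a nonnegative quadratic form in $(x_0,w)$:
$$J^\circ(w)=\min_uJ(u,w)=x_0^\top Px_0+2\langle\ell,w\rangle+\langle w,Sw\rangle .$$
Here $P$ is the stabilizing solution of the LQR Riccati equation, $S\succeq0$ is bounded, and $\ell$ is linear in $x_0$. The regret is $\mathcal R(\mu,w)=J(\mu,w)-J^\circ(w)$.

Let $\Gamma=R+B^\top PB$, $K=\Gamma^{-1}B^\top PA$ and $F=A-BK$, and set
$$v_t=\Gamma^{1/2}(u_t+Kx_t),\qquad (Nw)_t=\Gamma^{-1/2}B^\top\sum_{j\ge0}(F^\top)^jPw_{t+j}.$$
Policies correspond to strictly causal maps $w\mapsto v$. By detectability, the cost is finite exactly when $v\in\ell_2$. By the Riccati equation, its quadratic part in $v$ is $\|v\|^2$, and its minimizer is the offline control $v=-Nw$ [5]. Hence
$$\mathcal R(\mu,w)=\|v+Nw\|^2. \tag{2}$$
We call $v+Nw$ the *error* of the policy. The CE controller with prediction $\bar w$ has error $N(w-\bar w)$, so its best constant in terms of the squared prediction error is $\|N\|^2$.

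Let $\mathcal G$ be the set of operators $N+C$ with $C$ bounded, linear and strictly causal. Define
$$r^2=\min_{G\in\mathcal G}\|G\|^2,\qquad \gamma_0^2=\min_{G\in\mathcal G}\|S+G^\top G\|,$$
with minimizers $G_r$ and $G_\infty$. We assume $r>0$, since otherwise LQR has no regret.

Arveson's distance formula [12] states that the distance of a bounded block operator $H$ from the strictly causal operators is attained and equals $\sup_\tau\|\Pi_\tau H(I-\Pi_{\tau-1})\|$. Apply it to $N$, and to the column formed by $S^{1/2}$ and $N$, with the rows of $S^{1/2}$ assigned to time $-1$. This gives
$$r^2=\sup\|\Pi_\tau Nh\|^2,\qquad \gamma_0^2=\sup\big(\langle h,Sh\rangle+\|\Pi_\tau Nh\|^2\big), \tag{3}$$
where the suprema are over $\tau\ge0$ and unit signals $h$ that vanish before time $\tau$.

Delaying $h$ and $\tau$ together does not decrease the first expression, because $N$ is Toeplitz. It leaves the second unchanged, because that expression is the least cost from $x_0=0$ subject to $u_0=\dots=u_\tau=0$.

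If $h$ vanishes before $\tau$, every policy produces the same $v_0,\dots,v_\tau$ under $\tilde w+h$ and $\tilde w-h$. The parallelogram law gives
$$\tfrac12\sum_\pm\mathcal R(\mu,\tilde w\pm h)\ge\|\Pi_\tau Nh\|^2. \tag{4}$$
In particular, $r^2$ is the least worst-case regret of any policy, as shown in [6].

## III. REGRET BOUNDS FOR $\mathcal H_\infty$ CONTROL

### A. The Worst-Case Disturbance

For $\gamma>\gamma_0$, the function $J^\circ(w)-\gamma^2\|w\|^2$ has the unique maximizer $w(\gamma)=(\gamma^2I-S)^{-1}\ell$. The open-loop saddle-point disturbance of [1] also maximizes this function, so the two coincide. The norm of $w(\gamma)$ decreases continuously to zero as $\gamma$ grows.

The set $X_s$ consists of the initial states for which $\|w(\bar\gamma)\|=1$ for some $\bar\gamma>\gamma_0$. For these, put $w^\star=w(\bar\gamma)$. For all other initial states, put $\bar\gamma=\gamma_0$ and $w^\star=\lim_{\gamma\downarrow\gamma_0}w(\gamma)$. This limit exists by the spectral theorem and has norm at most one. In both cases we define
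$$\Delta w=w-w^\star,\quad W=\bar\gamma^2I-S,\quad \varepsilon=\bar\gamma^2-\gamma_0^2,\quad \kappa=r^2/\varepsilon,\quad \theta=\Big(\frac{\kappa-1}{\kappa+1}\Big)_+ ,$$
with $\kappa=\infty$ and $\theta=1$ outside $X_s$. Note that $Ww^\star=\ell$.

For $G\in\mathcal G$, let $\mu_G$ be the affine policy $v=-Nw^\star+(G-N)\Delta w$. Its error is $G\Delta w$.

The next lemma turns minimax optimality into a bound on regret. The value in it is an operator form of the one studied in [3], [4].

**Lemma III.1.** The minimax cost is $V=J^\circ(w^\star)+\bar\gamma^2(1-\|w^\star\|^2)$. A policy is an $\mathcal H_\infty$ controller if and only if
$$\mathcal R(\mu,w)\le\langle\Delta w,W\Delta w\rangle+\bar\gamma^2(1-\|w\|^2)\quad\text{for all }\|w\|\le1. \tag{5}$$

*Proof*: Expanding $J^\circ(w)-\bar\gamma^2\|w\|^2$ about its stationary point $w^\star$ shows that the right side of (5) equals $V-J^\circ(w)$. So (5) says that $J(\mu,w)\le V$. The definition of $\gamma_0$ gives
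$$\|G_\infty h\|^2+\varepsilon\|h\|^2\le\langle h,Wh\rangle\quad\text{for all }h, \tag{6}$$
so $\mu_{G_\infty}$ satisfies (5).

To see that no policy does better, take $h$ and $\tau$ as in (3), and let $\tilde w=\Pi_{\tau-1}w^\star$. By (4), the mean cost over the two unit disturbances $\tilde w\pm(1-\|\tilde w\|^2)^{1/2}h$ is at least
$$J^\circ(\tilde w)+(1-\|\tilde w\|^2)\big(\langle h,Sh\rangle+\|\Pi_\tau Nh\|^2\big).$$
Delay $h$ and $\tau$ to infinity, and then take the supremum in (3). The result is $V$, since either $\|w^\star\|=1$ or $\bar\gamma=\gamma_0$. $\square$

The *gap constant* of a policy is the least $k$ such that $\mathcal R(\mu,w)\le k\|\Delta w\|^2$ for all $\|w\|\le1$.

*Remark*: No policy has a gap constant below $r^2$. Apply (4) to $\sqrt{1-E}\,\Pi_{\tau-1}w^\star\pm\sqrt E\,h$, with $h$ as in (3). One of these disturbances has regret at least $E\|\Pi_\tau Nh\|^2$. As the delay grows, its squared gap tends to at most $E+E^2$. Now let $E\to0$.

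### B. Regret Analysis

*1) Affine controllers*: The feedback analyzed in [1] satisfies $J-\bar\gamma^2\|w\|^2\le V-\bar\gamma^2$ for all $w$. By the expansion above, its regret is at most $\langle\Delta w,W\Delta w\rangle$. Its bound therefore holds with $k_1=0$ and $k_2=\bar\gamma^2$. Other $\mathcal H_\infty$ controllers can do much better.

**Theorem III.1.** For every plant and initial state, there is an affine $\mathcal H_\infty$ controller with
$$\mathcal R(\mu,w)\le\big(\theta\gamma_0+(1-\theta)r\big)^2\|\Delta w\|^2 .$$
In particular, if $\kappa\le1$, it has the optimal gap constant $r^2$.

*Proof*: Outside $X_s$, take $\mu_{G_\infty}$. Otherwise, let $G_a=aG_\infty+(1-a)G_r$ for $a\in[0,1]$. Since $\|G_rh\|\le\sqrt\kappa\,\sqrt\varepsilon\,\|h\|$, the Cauchy–Schwarz inequality and (6) give
$$\|G_ah\|^2\le\big(a^2+\kappa(1-a)^2\big)\langle h,Wh\rangle. \tag{7}$$
For $a=\theta$, the factor equals $\min\{1,\kappa\}$. Hence $\mu_{G_\theta}$ satisfies (5). Finally, $\|G_\theta\|\le\theta\gamma_0+(1-\theta)r$. $\square$

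*2) Nonlinear controllers*: A mixture whose weight adapts to the data makes the regret saturate as the gap grows. Let
$$\Psi(\kappa)=\Big(1+\sqrt{4+\tfrac12\ln(1+2\kappa)}\Big)^2,$$
so that $\Psi(\kappa)=(\tfrac12+o(1))\ln\kappa$ as $\kappa\to\infty$.

**Lemma III.2.** Let $0<\kappa<\infty$. Suppose that $\mu^1$ has finite regret and $\mu^2$ has regret at most $r^2$ for all $\|w\|\le1$. Then there is a policy $\mu$ such that, for all $\|w\|\le1$,
$$\mathcal R(\mu,w)\le\min\big\{(1+1/\kappa)\,\mathcal R(\mu^1,w),\ r^2\Psi(\kappa)\big\}.$$

*Proof*: Let $e^1,e^2$ be the errors of the two policies, and let $d=v^1-v^2=e^1-e^2$. The entry $d_t$ is known at time $t$. Put $\sigma_t=r^{-2}\sum_{i<t}\|d_i\|^2$. Define $a(\sigma)=0$ for $\sigma<4$, and for $\sigma\ge4$ let
$$a=\min\Big\{1,\frac{2Y}{1+Y}\Big\},\qquad \frac{dY}{d\sigma}=\frac{a^2}{2Y},\qquad Y(4)=\frac1{1+2\kappa}.$$
Let $a_t$ be the mean of $a$ over $[\sigma_t,\sigma_{t+1}]$, or zero if $d_t=0$. The policy $\mu$ plays $v_t=v^1_t-a_td_t$. Its error is $e_t=e^2_t+(1-a_t)d_t$.

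For the first bound, we may assume $\sigma_\infty>4$, since otherwise $e=e^1$. Write $I_k=\int_0^{\sigma_\infty}a^k\,d\sigma$. From $\|e^2\|\le r$ and Jensen's inequality,
$$\|e\|^2-\|e^1\|^2=-2\sum_ta_t\langle e^2_t,d_t\rangle-\sum_t(2a_t-a_t^2)\|d_t\|^2\le r^2\big(2\sqrt{I_2}+I_2-2I_1\big).$$
We have $I_2\le Y(\sigma_\infty)^2$ and $\frac{d}{d\sigma}(2Y+Y^2)=(1+Y)a^2/Y\le2a$. Therefore
$$2\sqrt{I_2}+I_2-2I_1\le2Y(4)+Y(4)^2\le1/\kappa .$$
Since $\|e^1\|\ge\|d\|-r\ge r$, the first bound follows.

For the second bound, Jensen's inequality and a change of variable give
$$r^{-2}\sum_t(1-a_t)^2\|d_t\|^2\le\int_0^\infty(1-a)^2d\sigma=4+\int_{Y(4)}^1\frac{(1-Y)^2}{2Y}\,dY\le4+\tfrac12\ln(1+2\kappa).$$
The triangle inequality completes the proof. $\square$

**Theorem III.2.** For every plant and every $x_0\in X_s$, there is an $\mathcal H_\infty$ controller with
$$\mathcal R(\mu,w)\le\min\big\{\bar\gamma^2\|\Delta w\|^2,\ r^2\Psi(\kappa)\big\}\quad\text{for all }\|w\|\le1. \tag{8}$$

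*Proof*: Let $\mu^1=\mu_{G_a}$ with $a=\kappa/(1+\kappa)$. By (7), $(1+1/\kappa)\mathcal R(\mu^1,w)\le\langle\Delta w,W\Delta w\rangle$. Let $\mu^2$ be the policy $v=(G_r-N)w$, whose error is $G_rw$. The policy of Lemma III.2 then satisfies (5). It also satisfies (8), because $W\preceq\bar\gamma^2I$. $\square$

*3) Finite horizon*: For a horizon $T$, identity (2) holds with the time-varying Riccati solution, and $r$ is defined in the same way. In this case regret can be capped without raising the cost of any disturbance.

**Proposition III.1.** For a horizon $T<\infty$, any initial state and any policy $\mu$, there is a policy $\mu'$ with
$$\mathcal R(\mu',w)\le\min\{\mathcal R(\mu,w),\ (1+\sqrt T)^2r^2\}\quad\text{for all }\|w\|\le1 .$$
If $\mu$ is an $\mathcal H_\infty$ controller, so is $\mu'$.

*Proof*: Let $v^2=(G_r-N)w$. Project each $v_t$ onto the ball of radius $r$ about $v^2_t$. This ball contains $-(Nw)_t$, so no entry of the error grows in norm. The new signal is within $r\sqrt T$ of $v^2$, whose error has norm at most $r$. $\square$

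## IV. LOWER BOUNDS

Throughout this section, $b>0$ and $c=\sqrt{1+b^2}$.

### A. The Gap Constant

Consider the plant with state $(p,y)$, disturbance $(\xi,\eta)$ and stage cost $y_t^2+u_t^2$:
$$p_{t+1}=\xi_t,\qquad y_{t+1}=b(p_t+u_t)+\eta_t. \tag{9}$$
We take $y_0=0$. Completing the square gives
$$u_t^2+y_{t+1}^2=\frac{(bp_t+\eta_t)^2}{c^2}+\Big(cu_t+\frac{b(bp_t+\eta_t)}c\Big)^2. \tag{10}$$
The first terms sum to $J^\circ$ and the second terms sum to the regret. Thus $(Nw)_t=(b/c)\eta_t$ and $r=\|N\|=b/c$, so LQR is regret-optimal. From $x_0=0$, the policy $u=-p$ has cost $\|w\|^2$. Together with an impulse in $\eta_0$ in (3), this shows that $\gamma_0=1$.

**Theorem IV.1.** For every $\kappa>1$ and $b>0$, plant (9) has an initial state in $X_s$ with ratio $\kappa$ at which every $\mathcal H_\infty$ controller has gap constant at least $(\theta-2r^2)_+^2$.

Theorem III.1 gives the upper bound $(\theta+r)^2$ on this plant, so the two bounds meet as $b\to0$.

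*Proof*: Let $\varepsilon=r^2/\kappa$, and choose $p_0$ with $bp_0=c^2(1+\varepsilon)-1$. By (10), the unit impulse in $\eta_0$ is a stationary point of $J^\circ(w)-(1+\varepsilon)\|w\|^2$. Hence it is $w^\star$, and $\bar\gamma^2=1+\varepsilon$.

Let $q=(1+\theta)/b$. For small $s>0$, consider the unit disturbance whose nonzero entries are
$$\xi_0=s,\qquad\eta_0=\sqrt{1-(1+q^2)s^2},\qquad\eta_1=qs .$$
Write $u_1=-as$ for the response of an $\mathcal H_\infty$ controller. In (5), keep only the regret at time $1$ and use (10). This gives
$$a^2+\big(b(1-a)+q\big)^2\le(1+\varepsilon)(1+q^2)+O(s^2).$$
We have $bq=1+\theta$ and $\varepsilon q^2\le(1+\theta)^2/\kappa=1-\theta^2$. Dropping the term $b^2(1-a)^2$ and writing $j=\theta-a$, we obtain
$$j^2+2j\le\varepsilon+O(s^2).$$
Since $\varepsilon<r^2$, it follows that $a\ge\theta-r^2$ for small $s$.

Now replace $\eta_1$ by zero. The disturbance stays admissible and $u_1$ is unchanged. The squared gap is $s^2+O(s^4)$, and the regret at time $1$ is $c^2(a-r^2)^2s^2\ge(\theta-2r^2)_+^2s^2$. Let $s\to0$. $\square$

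The CE controller has constant $r^2$ on this plant. As $b\to0$, it is therefore better than every $\mathcal H_\infty$ controller by an unbounded factor. Optimizing over $\kappa$ gives the worst ratio for a prescribed relative margin.

**Corollary IV.1.** Let $k^\star$ be the infimum of the gap constants of all $\mathcal H_\infty$ controllers. Over all plants and initial states with $\bar\gamma^2=(1+\hat\varepsilon)\gamma_0^2$,
$$\sup\frac{k^\star}{r^2}=\frac{\varphi^{-5}+o(1)}{\hat\varepsilon}\qquad\text{as }\hat\varepsilon\downarrow0 .$$

*Proof*: Theorem III.1 gives $\sqrt{k^\star}/r\le1+\theta/\sqrt{\kappa\hat\varepsilon}$. The maximum of $\theta^2/\kappa$ is attained where $\kappa^2-4\kappa-1=0$, that is, at $\kappa=\varphi^3$. There $\theta=1/\varphi$ and $\theta^2/\kappa=\varphi^{-5}$. For the lower bound, apply Theorem IV.1 with $\kappa=\varphi^3$ and $r^2=\kappa\hat\varepsilon$. $\square$

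*Remark*: The saturation in (8) requires a nonlinear controller. By (5), an affine $\mathcal H_\infty$ controller has zero error at $w^\star\ $ when $x_0\in X_s$, so its error has the form $G\Delta w$. Its worst-case regret is at least $\|G\|^2$, which in Theorem IV.1 is at least $(\theta-2r^2)_+^2$. This tends to $\theta^2$ as $b\to0$, whereas $r^2\Psi(\kappa)\to0$.

### B. The Dependence on the Gap

Our main lower bound matches both branches of (8) on a single plant.

**Theorem IV.2.** For every $\iota\in(0,1)$ and all sufficiently large $\kappa$, there are a single-input plant with five states and an initial state in $X_s$ with ratio $\kappa$ that have the following property. For every $\mathcal H_\infty$ controller $\mu$ and every $\delta\in(0,2]$, some disturbance with $\|w\|=1$ and $\|\Delta w\|\le\delta$ has
$$\mathcal R(\mu,w)\ge(1-\iota)\min\big\{\bar\gamma^2\delta^2,\ \tfrac12r^2\ln\kappa\big\}.$$

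In the construction, a controller that lowers its regret stores energy in a lossless filter. The disturbance can exploit that energy at any time, using energy withdrawn from the tail of $w^\star$. Minimax optimality then limits the rate at which the controller can lower its regret.

*Proof*: **The plant.** Let $\alpha,\lambda\in(0,1)$, $\beta=\sqrt{1-\alpha^2}$ and $\nu>0$. With $f_t=p_t+u_t$, consider
$$\begin{aligned}
p_{t+1}&=\xi_t, & m_{t+1}&=\lambda m_t+\nu\chi_t,\\
z_{t+1}&=\alpha z_t+\beta f_t+\nu\zeta_t, & g_{t+1}&=m_t+\omega_t,\\
y_{t+1}&=b(\beta z_t-\alpha f_t)+\eta_t,
\end{aligned}$$
with stage cost $u_t^2+y_t^2+g_t^2$. Rescaling $z$ and $m$ by $1/\nu$ puts this plant in the form (1), with $\rho(A)<1$. Only $m_0>0$ is nonzero initially. The block $(m,g)$ is uncontrolled and decoupled from the rest, so $w^\star$ has only $\omega$ and $\chi$ components.

Suppose that $\zeta=0$, and let $o_t=\beta z_t-\alpha f_t$. The map $(z_t,f_t)\mapsto(z_{t+1},o_t)$ is orthogonal and is its own inverse. Hence $U:f\mapsto o$ is an isometry of $\ell_2$, and $z_t=\alpha z_{t+1}+\beta o_t$. Iterating the last identity gives
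$$z_{t+1}=\sum_{j\ge0}\beta\alpha^jo_{t+1+j}. \tag{11}$$
The controllable part of the cost is $\|f-p\|^2+\|bUf+\eta\|^2$. Completing the square in $f$ yields
$$\mathcal R=\big\|cf-c^{-1}(p-bU^\top\eta)\big\|^2,\qquad\langle h,Sh\rangle=\|h\|^2-c^{-2}\|p-bU^\top\eta\|^2. \tag{12}$$
The second identity holds for signals $h$ that have only $\xi$, $\eta$ and $\omega$ components, where $p$ is $\xi$ delayed by one step.

**The parameters.** Choose $m_0$ so that $\|w(\bar\gamma)\|=1$ at $\bar\gamma^2=\gamma_0^2+r^2/\kappa$. Then $x_0\in X_s$, and its ratio is $\kappa$.

Consider first $\nu=0$. The policy $u=-p$ and the $\omega$ channel show that $\gamma_0=1$. The policy $f=p/c^2$ shows that $r\le b/c$. For a unit impulse $\eta$ at time $\tau$, the signal $U^\top\eta$ vanishes after $\tau$, and its norm tends to one as $\tau\to\infty$. By (4), $r=b/c$. Moreover, $\omega^\star_t=\sqrt{1-\lambda^2}\,\lambda^t$.

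The parameter $\nu$ only multiplies two components of $w$, so $S^{\phantom{1}}\!$, $N$ and $\ell$ are norm-continuous in $\nu$. So are $\gamma_0$, $r$ and $w^\star$. Define
$$L=\Big\lfloor\frac{\ln\kappa}{1-\alpha}\Big\rfloor,\qquad D=\frac{L\beta^2}4,\qquad\Omega=\sum_{t\ge L}(\omega_t^\star)^2 .$$
Then $(2-\alpha)^L\le\kappa$ and $D\ge\tfrac14(1+\alpha)\ln\kappa-\tfrac14$.

We choose, in this order, $\alpha$ close to one, $\kappa$ large, $b$ small, $\lambda$ close to one and $\nu$ small. In this way, each of
$$\frac{2D}{\ln\kappa},\quad 1-\frac{32}D,\quad c,\quad 1+b^2D,\quad\Omega,\quad\frac rb,\quad\bar\gamma \tag{13}$$
is as close to one as desired. We may also assume $b^2D\le1$ and $0\le\bar\gamma^2-1\le2b^2/(c^2\kappa)$.

**The disturbances.** Put
$$E=\frac{\min\{\Omega,\ \delta^2/(b^2D)\}}{1+b^2D},\qquad s=\tfrac12b\beta\sqrt E .$$
Then $Ls^2=b^2DE$ and $Ls^2+E\le\min\{\Omega,2E\}$. We use the following disturbances.

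- The disturbance $\hat w$ has $\xi_i=s$ for $i<L$, $\xi_i=0$ afterwards, and $\eta=0$.
- For $0\le t\le L$, the disturbance $w^{t,\pm}$ has $\xi_i=s$ for $i<t$ and $\xi_i=0$ afterwards. It has $\eta_{t+1+j}=\pm\sqrt E\,\beta\alpha^j$ for $j\ge0$, and $\eta_i=0$ for $i\le t$.

In each of them, $\zeta=0$, $\chi=\chi^\star$, and $\omega=\omega^\star$ before time $L$. From time $L$ on, $\omega^\star$ is scaled down so that the total energy is one. Removing energy $E'\le\Omega$ in this way changes $\omega$ by a signal of squared norm $(\sqrt\Omega-\sqrt{\Omega-E'})^2\le E'^2/\Omega$. Therefore
$$\|\Delta w^{t,\pm}\|^2\le4E,\qquad\|\Delta\hat w\|^2\le b^2DE(1+b^2D)\le\delta^2 .$$

**The constraint on the controller.** Let $f$ and $z$ be the signals that an $\mathcal H_\infty$ controller produces under $\hat w$. Since $w^{t,\pm}$ agrees with $\hat w$ before time $t$, it produces the same $f_0,\dots,f_t$ and the same $z_{t+1}$. For the signals produced under $w^{t,\pm}$, (5) and (12) give
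$$c^2\|f\|^2-2\langle f,p\rangle+2b\langle Uf,\eta\rangle\le(\bar\gamma^2-1)\|\Delta w^{t,\pm}\|^2\le\sigma:=\frac{8b^2E}{c^2\kappa}.$$
By (11), $\langle Uf,\eta\rangle=\pm\sqrt E\,z_{t+1}$. Let $Z_t=b\sqrt E\,|z_t|$. Choosing the sign appropriately, we get
$$2Z_{t+1}\le\sigma+2s\sum_{i=1}^tf_i,\qquad0\le t\le L. \tag{14}$$
On the other hand, $\beta f_i=z_{i+1}-\alpha z_i$ and $2s=b\beta\sqrt E$, so
$$2s\sum_{i=1}^tf_i\le Z_{t+1}+Z_1+(1-\alpha)\sum_{i=1}^tZ_i. \tag{15}$$
The case $t=0$ of (14) gives $Z_1\le\sigma/2$. Combining (14) and (15) then gives $Z_{t+1}\le2\sigma+(1-\alpha)\sum_{i=1}^tZ_i$. By induction, $Z_{t+1}\le2\sigma(2-\alpha)^t$. Substituting this in (15),
$$2s\sum_{i=1}^Lf_i\le4\sigma(2-\alpha)^L\le\frac{32b^2E}{c^2}.$$

**The regret.** By (12),
$$\mathcal R(\mu,\hat w)\ge\sum_{i=1}^L\Big(cf_i-\frac sc\Big)^2\ge\frac{Ls^2}{c^2}-2s\sum_{i=1}^Lf_i\ge\frac{1-32/D}{c^2(1+b^2D)}\,\min\{\delta^2,\ b^2D\,\Omega\}.$$
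The claim follows from (13). The plant depends on neither $\delta$ nor $\mu$. $\square$

### C. Zero Initial State

At $x_0=0$ we have $w^\star=0$ and $\kappa=\infty$. Over an infinite horizon, the regret then need not saturate at all.

**Theorem IV.3.** Let $x_0=0$ in plant (9), so that the minimax cost is $1$ and the worst-case regret of LQR is $r^2=b^2/c^2$. Over an infinite horizon, every $\mathcal H_\infty$ controller satisfies
$$\sup_{\|w\|\le\delta}\mathcal R(\mu,w)\ge(1-r^2)\,\delta^2\qquad\text{for all }\delta\in(0,1].$$
Over a horizon $T\ge2$ with terminal cost $y_T^2$, every $\mathcal H_\infty$ controller satisfies
$$\sup_{\|w\|\le1}\mathcal R(\mu,w)\ge\frac{T-1}{1+(T-1)b^2}\,r^2 .$$

*Proof*: Take $L\le T-1$ and $s>0$ with $s^2\le b^2(1-Ls^2)$. Let $\hat w$ have $\xi_i=s$ for $i<L$, with all other entries zero. We claim that $f_t=p_t+u_t$ vanishes for $0\le t\le L$.

Suppose that $f_0=\dots=f_{t-1}=0$. From time $t$ on, replace $\hat w$ by the single impulse $\eta_t=\pm\sqrt{1-ts^2}$, with the sign of $f_t$. This disturbance has unit norm, and its cost is at least
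$$1+c^2f_t^2+2\big(b\sqrt{1-ts^2}\,|f_t|-p_tf_t\big)\ge1+c^2f_t^2 .$$
Since the cost cannot exceed one, $f_t=0$.

By (10), it follows that $\mathcal R(\mu,\hat w)\ge Ls^2/c^2$. For an infinite horizon and $\delta<1$, take $s^2=\delta^2/L$ with $L$ large. The case $\delta=1$ follows by letting $\delta\uparrow1$. For a finite horizon, take $L=T-1$ and $s^2=b^2/(1+Lb^2)$. $\square$

As $b\to0$, the first bound matches Theorem III.1. The second, together with Proposition III.1, places the worst ratio to the optimal regret at $x_0=0$ between $T-1$ and $(1+\sqrt T)^2$.

## V. NUMERICAL EXAMPLE

We revisit the example of [1], with $A=B=Q=R=1$ and $x_0=4$, over an infinite horizon. Here $P=\varphi$, $F=\varphi^{-2}$ and $(Nw)_t=\sum_jF^jw_{t+j}$. Therefore
$$\|N\|^2=(1-F)^{-2}\approx2.618,\qquad r^2=(1-F^2)^{-2}\approx1.371 .$$
The policy $u=-x$ shows that $\gamma_0^2\le2$. For $\gamma^2>2$, the Riccati equations of [1] give
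$$\|w(\gamma)\|^2=\frac{M^2x_0^2}{\gamma^4(\Lambda^2-1)},\qquad M=\frac{1+\sqrt{1+4/(1-\gamma^{-2})}}2,\qquad\Lambda=1+(1-\gamma^{-2})M .$$
At $\gamma^2=2+r^2$, this squared norm is approximately $1.10$. Hence $\bar\gamma^2>\gamma_0^2+r^2$, that is, $\kappa<1$.

By Theorem III.1, there is an $\mathcal H_\infty$ controller with gap constant $1.371$. The best constant for the CE controller is $2.618$. In this example, the ordering suggested by the upper bounds of [1] is thus reversed for a suitable minimax controller.

## VI. CONCLUSIONS

The regret that exact $\mathcal H_\infty$ optimality can force depends on the ratio $\kappa$ of the optimal regret to the margin $\bar\gamma^2-\gamma_0^2$. For $\kappa\le1$, the optimal gap constant is compatible with the minimax cost. For large $\kappa$, the best regret bound valid for all plants is asymptotically $\min\{\bar\gamma^2\|\Delta w\|^2,\tfrac12r^2\ln\kappa\}$. Our lower bounds concern worst-case plants and are sharp in the limits stated. The exact least regret for a given plant with $\kappa>1$, and the extension to output feedback, are not determined here.
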